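# Single-commodity Robust Network Design Problem: Hardness of Approximation with Balances in {−r, 0, r}

Claude

*Autonomous unpublished manuscript*

We consider the single-commodity Robust Network Design problem (RND), which asks for the cheapest integer capacities on an undirected graph that support each of $K$ explicitly listed supply/demand scenarios. Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt showed that RND remains NP-hard when all nonzero balances are $\pm2$. We strengthen this to hardness of approximation. Fix any integer $r\ge1$, and let all costs be 1 and all balances lie in $\{-r,0,r\}$. Unless NP ⊆ BPP, for every sufficiently large fixed $K$ no polynomial-time algorithm has a ratio below $\varepsilon\sqrt K$, where $\varepsilon>0$ is an absolute constant. In particular, under this assumption RND has no constant-factor approximation. If $K$ is part of the input, a ratio of $(\log n)^{1/27}$ on $n$-node graphs is impossible unless NP has randomized quasi-polynomial-time algorithms. A short randomized $O(\sqrt{K\log K})$-approximation shows that the exponent of $K$ is optimal.

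## 1 Introduction

A network is built once, but it usually has to serve several traffic patterns. Robust network design asks for the cheapest network that can serve each of them.

An instance of the *single-commodity* Robust Network Design problem (RND) consists of an undirected graph $G=(V,E)$ with $n$ nodes, costs $c_e\ge0$, and *scenarios* $b^1,\dots,b^K\in\mathbb Z^V$. The number $b^q_v$ is the *balance* of $v$ in scenario $q$, and a node with a nonzero balance is a *terminal*. Write $[k]=\{1,\dots,k\}$, and let $f^q_{vw}=-f^q_{wv}$ be the net flow from $v$ to $w$. The problem reads

$$\min\ c(u)=\sum_{e\in E}c_eu_e \tag{1}$$

$$\sum_{w:\,vw\in E}f^q_{vw}=b^q_v\qquad \forall v\in V,\ q\in[K] \tag{2}$$

$$|f^q_{vw}|\le u_{vw},\quad u_{vw}\in\mathbb Z_+\qquad \forall vw\in E,\ q\in[K]. \tag{3}$$

Since capacities and balances are integral, the flows can be chosen integral. We denote the optimum by OPT, with $\mathrm{OPT}=\infty$ for infeasible instances.

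Álvarez-Miranda et al. [2] asked how the size of the balances affects the difficulty of RND. Their Theorem 1, whose reduction they credit to Sanità, gives NP-hardness for unit costs, balances in $\{-2,0,2\}$ and $n-1$ scenarios. Their Theorem 8 shows that certain hypercube instances have integrality gap 1 once the balances are multiplied by an integer $r\ge2$.

**Contribution of the paper.** We strengthen the first result from NP-hardness to an unbounded inapproximability factor, for every fixed $r$. With unit costs, balances in $\{-r,0,r\}$ and a large constant number $K$ of scenarios, the factor is $\Omega(\sqrt K)$, assuming NP ⊄ BPP. With $K$ part of the input it is $(\log n)^{1/27}$, under the corresponding quasi-polynomial assumption. Thus no fixed scaling of the balances makes RND easy to approximate on general graphs. As a complement, we show by standard rounding tools that the dependence on $K$ is optimal up to a factor $O(\sqrt{\log K})$.

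Unlike the reduction in [2], ours is randomized, and its scenarios have many sources and sinks. The latter is to be expected: with one source and one sink per scenario, RND is a survivable network design problem and has a 2-approximation [13].

**Organization of the paper.** Section 2 discusses earlier work. Section 3 proves the hardness results, Section 4 gives the algorithm, and Section 5 lists open questions. The Appendix constructs an auxiliary graph.

## 2 Related Literature

Exact methods for RND were developed by Buchheim, Liers and Sanità [5] and by Cacchiani et al. [6]. Sanità [23] proved NP-hardness for three scenarios. RND contains the Steiner tree problem, so it is NP-hard to approximate within any factor below $96/95$ [9]. Tree embeddings give an $O(\log n)$-approximation; see [23] and the argument attributed to Gupta in [12]. To our knowledge, no earlier work excludes a constant ratio for RND.

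For the multi-commodity problem with a finite list of traffic matrices, Oriolo, Sanità and Zenklusen [21] exclude an approximation scheme even on rings. Al-Najjar, Ben-Ameur and Leguay [1] exclude every constant ratio for multi-commodity demands from a polytope. Their bound holds for fractional capacities and does not transfer to our setting, where the fractional problem is a linear program of polynomial size.

Our proof borrows several ideas. Randomized reductions with few short cycles were used for undirected network design by Andrews [3]. Random sparsification of constraint systems is used by Trevisan [24] and by Lee and Manurangsi [16]. Changing only a small part of a label along each edge is in the spirit of Khot's smooth label cover [15]; we arrange it with the cover-free families of Kautz and Singleton [14]. The square root comes from a function that varies more slowly at large scales than at small ones, as in the lower bounds for vertex cut sparsifiers [8, 18]. To build potentials we average over radii, as in [7], and use partitions of unity, as in [17].

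## 3 Complexity

Our main result is the following reduction.

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ with the following property. Given a 3SAT formula of size $N\ge2$ and integers $K\ge2$, $r\ge1$, a randomized algorithm constructs a number $\nu$ and an RND instance with $K$ scenarios, unit costs and balances in $\{-r,0,r\}$, such that*

1. *if the formula is satisfiable, then $\mathrm{OPT}\le6r\nu$;*
2. *otherwise, $\mathrm{OPT}\ge\varepsilon\sqrt K\cdot6r\nu$ with probability at least $9/10$.*

*The size of the instance and the expected running time are $N^{O(K^{10}(K^3+\log r))}$.*

In the next statement, approximation algorithms may be randomized, with success probability $2/3$.

**Corollary 2.** *Fix $r\ge1$ and consider RND with unit costs and balances in $\{-r,0,r\}$.*

1. *For every fixed $K>\varepsilon^{-2}$, no polynomial-time algorithm has a ratio below $\varepsilon\sqrt K$ on instances with $K$ scenarios, unless NP ⊆ BPP.*
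2. *If $K$ is part of the input, no polynomial-time algorithm has ratio $(\log n)^{1/27}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\operatorname{polylog}N})$.*

Throughout this section, $\|x\|=\frac1K\sum_q|x_q|$ for $x\in\mathbb R^K$, and $g=2K^2$. The nodes of our instances will have positions in $\mathbb R^K$. Positions move by 1 along an edge, but only by $O(\sqrt K)$ along $K$ edges. For an unsatisfiable formula, we show that on the support of any cheap solution the positions can be perturbed so that they move by only $O(1/\sqrt K)$ per edge on average. The perturbed positions serve as dual potentials and give the lower bound.

### 3.1 Constraints and the template graph

We use the PCP theorem [4] and parallel repetition [22] in the following regular form (see [10]). Given a formula of size $N$ and $s\in(0,1/2)$, one can construct in time $N^{O(\log(1/s))}$ a biregular bipartite graph with left side $X$, alphabets $\Sigma,\Sigma'$, and a map $\rho_{xw}:\Sigma\to\Sigma'$ for each edge $xw$. A labeling $\tau$ satisfies $xw$ if $\rho_{xw}(\tau(x))=\tau(w)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most an $s$ fraction.

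A *constraint* is an ordered pair $\gamma=(xw,x'w)$ of edges, possibly equal, with the same right end. Its *tail* is $x$ and its *head* is $x'$. Put $\rho_\gamma=\rho_{xw}$ and $\rho'_\gamma=\rho_{x'w}$. A pair of labels $(\alpha,\alpha')$ *satisfies* $\gamma$ if $\rho_\gamma(\alpha)=\rho'_\gamma(\alpha')$. Each $x\in X$ is the tail of $D$ constraints and the head of $D$ constraints, for a common $D$.

**Lemma 3.** *Let the formula be unsatisfiable. Give each $x\in X$ a tail list and a head list of at most $\ell$ labels each. Then at most an $\ell^2s$ fraction of the constraints is satisfied by a pair from the tail list of its tail and the head list of its head.*

*Proof.* Label each $x$ by a random member of its tail list. For each right node $w$, choose a random edge $x'w$ and a random $\alpha'$ in the head list of $x'$, and label $w$ by $\rho_{x'w}(\alpha')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\ell^{-2}$ times the fraction in question. □

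The geometry of our instances comes from a *template* that depends only on $K$. It is constructed in the Appendix.

**Lemma 4.** *There are absolute constants $C\ge1$ and $\beta\in(0,1)$ such that the following can be constructed in expected time $2^{O(K^2)}$: a graph $F$ with $2^{O(K^2)}$ nodes, maximum degree at most 4 and girth greater than $g$, positions $\pi:V(F)\to[K^2]^K$, and colors $\chi:E(F)\to[K]$, such that*

- **(T1)** *$\pi(a)-\pi(a')\in\{\pm1\}^K$ for every edge $aa'$;*
- **(T2)** *for every node $a$, the vector $\sum_{a':\,aa'\in E(F)}(\pi(a)-\pi(a'))$ is given as a sum of $4-\deg a$ vectors in $\{\pm1\}^K$, and $\sum_a(4-\deg a)\le4|V(F)|/K$;*
- **(T3)** *$\|\pi(a)-\pi(a')\|\le\omega:=C\sqrt K$ whenever $\operatorname{dist}_F(a,a')\le K$;*
- **(T4)** *every path with $K$ edges has more than $\beta K$ colors.*

By (T2) and $K\ge2$, we have $|E(F)|\ge|V(F)|$. We orient the edges of $F$ arbitrarily, only in order to speak of their tails and heads.

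### 3.2 The instances

**Coordinates.** Let $\kappa=\lceil\log_2|E(F)|\rceil$, and let $p$ be a prime with $g\kappa<p\le2g\kappa$. The set of *coordinates* is $J=[K]\times\mathbb F_p^2$, so $|J|=O(K^9)$. Its $j$-th *block* is $J_j=\{j\}\times\mathbb F_p^2$. Give the edges $e$ of $F$ distinct polynomials $P_e$ over $\mathbb F_p$ of degree less than $\kappa$. We say that $e$ *moves* the $p$ coordinates in

$$I_e=\{(\chi(e),t,P_e(t)):t\in\mathbb F_p\}\subseteq J_{\chi(e)}.$$

Two such sets share fewer than $\kappa$ coordinates. Hence

$$\text{no } I_e \text{ is covered by the sets } I_{e'} \text{ of at most } g \text{ other edges.} \tag{4}$$

**Parameters.** Put

$$\theta=\mathrm e^{-6K},\qquad \zeta=\frac{4^{-K^3}}{16K^2},\qquad L=\frac{2Kr}{\zeta},\qquad s=\frac{\zeta\theta^2}{6\cdot4^{g+1}|J|L^2}.$$

Then $\log(1/s)=O(K^3+\log r)$. Construct the constraints of Section 3.1 for this $s$. Let $Z=V(F)\times X^J$ be the set of *types*, and put

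$$\Delta=D^p,\qquad M=(10^4|Z|)^K(4\Delta)^{2g+1},\qquad \nu=M|Z|.$$

**A random cover of $F$.** A *class* over an edge $e=(a,a')$ of $F$ consists of two end types $(a,x)$ and $(a',x')$ with $x_i=x'_i$ for $i\notin I_e$, together with a constraint $\gamma_i$ with tail $x_i$ and head $x'_i$ for each $i\in I_e$. Every type over an end of $e$ is an end type of exactly $\Delta$ classes over $e$.

The graph $Y$ has $M$ nodes of each type, called *sites*, and $M/\Delta$ edges of each class. For each type $z=(a,x)$ and each edge $e$ of $F$ at $a$, exactly $M$ edges over $e$ have end type $z$. Attach them to the $M$ sites of type $z$ by a uniformly random bijection. All these bijections are independent.

Thus $Y$ covers $F$: a site over $a$ has exactly one incident edge over each edge at $a$. In particular, $Y$ has $\nu$ sites, at least $\nu$ edges, and girth greater than $g$.

**The RND instance.** The graph $G$ is defined as follows.

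- There is an *inner node* $(y,\alpha)$ for every site $y$ and every $\alpha\in\Sigma^J$.
- Let $(y,y')$ be an edge of $Y$ over $e$, with constraints $(\gamma_i)_{i\in I_e}$. Join $(y,\alpha)$ to $(y',\alpha')$ by an *inner edge* of cost 1 if $\alpha_i=\alpha'_i$ for $i\notin I_e$ and $(\alpha_i,\alpha'_i)$ satisfies $\gamma_i$ for $i\in I_e$.
- At each site $y$ over $a$, create $4-\deg a$ terminals. Their balance vectors $b_v=(b_v^q)_{q\in[K]}$ are $r$ times the sign vectors in (T2). Join each of them to every inner node at $y$ by an edge of cost $K$.

Inner nodes have balance 0. Every node of $G$ has a site, and hence a type and an image in $F$. Positions, colors and moved coordinates are inherited from $F$. By construction,

$$\sum_{v\text{ terminal at }y}b_v=r\sum_{y':\,yy'\in E(Y)}\big(\pi(y)-\pi(y')\big). \tag{5}$$

Replacing each edge of cost $K$ by a path of $K$ unit-cost edges with zero-balance interior nodes does not change OPT. We analyze the instance before this replacement.

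### 3.3 Satisfiable formulas

**Lemma 5.** *If the formula is satisfiable, then $\mathrm{OPT}\le6r\nu$.*

*Proof.* Let $\tau$ be a satisfying labeling. At a site $y$ of type $(a,x)$, select the inner node $(y,(\tau(x_i))_{i\in J})$. The selected nodes span a copy of $Y$. Install capacity $r$ on this copy and on the edge from each terminal to the selected node of its site.

In scenario $q$, send the balance of each terminal over that edge, and send $r(\pi_q(y)-\pi_q(y'))$ from $y$ to $y'$ on each edge of the copy. This is feasible by (T1) and (5). There are at most $2\nu$ edges in $Y$ and at most $4\nu/K$ terminals, so the cost is at most $6r\nu$. □

### 3.4 Unsatisfiable formulas

#### 3.4.1 Two properties of the random cover

A set of sites is *thin* if it contains at most $\theta M$ sites of each type. A *class sequence* over a path $e_1,\dots,e_k$ of $F$ consists of one class over each $e_i$, where consecutive classes have the same type over their common node. A path with at most $g$ edges in $Y$ lies over a path in $F$, because of the girth, and so it has a class sequence.

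**Lemma 6.** *With probability at least $9/10$, the graph $Y$ has both of the following properties.*

- **(P1)** *Every thin set $U$ spans at most $(1+1/K)|U|$ edges.*
- **(P2)** *Every class sequence of length $1\le k\le g$ belongs to at most $6M\Delta^{-k}$ paths of $Y$.*

*Proof.* Suppose (P1) fails. Let $U$ be an inclusion-minimal violating set and $E'$ the set of edges it spans. By minimality, every $U'\subseteq U$ is incident with at least $(1+1/K)|U'|$ edges of $E'$.

Let $U$ have $m_z$ sites of type $z$. Put $d_z=m_z/M$, and write $d_y=d_z$ for a site $y$ of type $z$. Apply the preceding observation to $U'=\{y\in U:\ln(1/d_y)>t\}$ and integrate over $t\ge0$. This gives

$$\prod_{e\in E'}\min(d_z,d_{z'})\le\prod_{y\in U}d_y^{1+1/K}, \tag{6}$$

where $z,z'$ denote the end types of $e$. End types are fixed before the random choices.

Fix the numbers $m_z$. There are at most $\prod_z(\mathrm e/d_z)^{m_z}$ choices of $U$, where types with $m_z=0$ are omitted. For fixed $U$ and $E'$, all ends of $E'$ are attached to $U$ with probability at most

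$$\prod_{e\in E'}d_zd_{z'}=\prod_{e\in E'}\min(d_z,d_{z'})\prod_{e\in E'}\max(d_z,d_{z'}).$$

Each type is an end type of at most $4M$ edges, so

$$\sum_{E'}\prod_{e\in E'}\max(d_z,d_{z'})\le\prod_{e\in E(Y)}(1+d_z+d_{z'})\le \mathrm e^{4|U|}.$$

Summing over all $U$ and all $E'$ that satisfy (6), a minimal violating set with these numbers $m_z$ exists with probability at most $\prod_z(\mathrm e^5d_z^{1/K})^{m_z}$. Since $\mathrm e^5\theta^{1/K}=\mathrm e^{-1}$,

$$\sum_{1\le m\le\theta M}\big(\mathrm e^5(m/M)^{1/K}\big)^m\le \mathrm e^6M^{-1/K}\sum_{m\ge1}m\mathrm e^{-m}\le\frac{\mathrm e^6}{10^4|Z|}.$$

Summing over all nonzero vectors $(m_z)$, we see that (P1) fails with probability at most $\exp(\mathrm e^6/10^4)-1<0.05$.

For (P2), fix a class sequence of length $k$ and $m$ sites of its first type. Follow the underlying path of $F$ from these sites. Each step starts at $m$ distinct sites and uses a fresh random bijection. Hence all $m$ edges of the step have the prescribed class with conditional probability at most $\Delta^{-m}$. For the integer $m=6M\Delta^{-k}$, the probability of having $m$ or more paths with this sequence is at most

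$$\binom Mm\Delta^{-km}\le(\mathrm e/6)^m\le 1/m\le\Delta^g/M.$$

There are at most $|Z|(4\Delta)^{g+1}$ sequences, so (P2) fails with probability at most $10^{-4}$. □

From now on, assume that (P1) and (P2) hold and that the formula is unsatisfiable.

**Lemma 7.** *Let $U$ be thin and give the edges of $Y[U]$ nonnegative weights. There is a map $\psi_U:U\to[K^2]^K$ with $\|\psi_U(y)-\pi(y)\|\le\omega$ for all $y\in U$, such that the edges whose ends have different values carry at most a $3/K$ fraction of the total weight.*

*Proof.* Consider a connected subgraph of $Y[U]$ that has $k$ nodes and contains a cycle. Then $k>K$, and by (P1) the number of its edges lies between $k$ and $(1+1/K)k$. A spanning tree therefore omits at most $k/K+1\le2k/K$ edges. It follows that a maximal forest of any subgraph of $Y[U]$ omits at most a $2/K$ fraction of the edges of that subgraph.

Take a maximum-weight spanning forest of $Y[U]$. For each $t\ge0$, it contains a maximal forest of the edges of weight greater than $t$. Integrating over $t$ shows that it omits at most a $2/K$ fraction of the weight.

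Root its trees and group its edges by depth modulo $K$. Delete the lightest group, which has at most a $1/K$ fraction of the weight. Let $\psi_U(y)$ be the position of the top node of the piece containing $y$. That node is at distance less than $K$ from $y$, so (T3) applies. □

#### 3.4.2 Heavy and light nodes

Fix a feasible solution $u$ with $c(u)\le Kr\nu$. An inner node is *used* if it is incident with an edge of positive capacity. Since $u$ is integral, at most $2Kr\nu$ nodes are used. This is the only place where we need integrality.

A type is *overloaded* if more than $LM$ used nodes have that type. For $j\in[K]$ and a type $z$ that is not overloaded, define the list

$$\Lambda_j(z)=\{\sigma\in\Sigma^{J_j}:\text{more than }\theta M\text{ used nodes }(y,\alpha)\text{ of type }z\text{ have }\alpha|_{J_j}=\sigma\}.$$

For overloaded types, let the lists be empty. Every list has at most $L/\theta$ members.

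Consider a path in $Y$ with at most $g$ edges, and a coordinate $i\in J_j$ moved by exactly one of them. Let $\gamma_i$ be the corresponding constraint of that edge. Let $z$ and $z'$ be the types of the ends of the path on the tail side and the head side of that edge. The path is *suspicious for $i$* if $(\sigma_i,\sigma'_i)$ satisfies $\gamma_i$ for some $\sigma\in\Lambda_j(z)$ and $\sigma'\in\Lambda_j(z')$.

A site is *bad* if its type is overloaded or if it is an end of a suspicious path. Otherwise it is *good*.

**Lemma 8.** *At most $2\zeta\nu$ sites are bad.*

*Proof.* The overloaded types contain at most $2Kr\nu/L=\zeta\nu$ sites.

Fix a path of $F$ with a specified first node and $k\le g$ edges, and fix a coordinate $i$ moved by exactly one of these edges. There are $|X|^{|J|}\Delta^k$ class sequences over the path. Being suspicious for $i$ depends only on the class sequence.

A class sequence is specified separately in each coordinate, and in coordinate $i$ it consists of one arbitrary constraint $\gamma_i$. Fix all other coordinates. Then $z$ depends only on the tail of $\gamma_i$, and $z'$ only on its head. By Lemma 3, at most an $(L/\theta)^2s$ fraction of the sequences is suspicious for $i$. By (P2), these sequences belong to at most $6M|X|^{|J|}(L/\theta)^2s$ paths of $Y$.

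There are at most $4^{g+1}|V(F)|$ choices of the path and at most $|J|$ choices of $i$. Hence at most $6\cdot4^{g+1}|J|(L/\theta)^2s\nu=\zeta\nu$ sites start a suspicious path. □

Let $H$ consist of the used nodes at good sites and the inner edges of positive capacity between them. Write $u(H)$ for the total capacity of its edges. A node $(y,\alpha)$ of $H$ of type $z$ is *$j$-heavy* if $\alpha|_{J_j}\in\Lambda_j(z)$, and *$j$-light* otherwise. By the girth of $F$, the image in $F$ of a walk with at most $g$ steps in $H$ is a tree.

**Lemma 9.** *Let a walk with at most $g$ steps in $H$ join two $j$-heavy nodes, and let $\mathcal T$ be its image in $F$. No edge of color $j$ separates the images of its two ends in $\mathcal T$.*

*Proof.* Suppose that such an edge $e$ exists. By (4), some $i\in I_e\subseteq J_j$ is moved by no other edge of $\mathcal T$. Since $Y$ covers $F$, the sites of the walk lie in a single copy of $\mathcal T$ in $Y$. So all steps over $e$ use the same edge of $Y$, with the same constraint $\gamma=\gamma_i$.

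Assign to a node $(y,\alpha)$ of the walk the value $\rho_\gamma(\alpha_i)$ if it lies on the tail side of $e$, and $\rho'_\gamma(\alpha_i)$ otherwise. By the definition of inner edges, this value is constant along the walk. Hence the $i$-th labels of the two ends satisfy $\gamma$. Both ends are $j$-heavy, so the path between their sites in the copy of $\mathcal T$ is suspicious. This is impossible, because these sites are good. □

For a node $v$ of $H$, put

$$w_j(v)=\min\Big\{1,\ \tfrac1K\operatorname{dist}_H\big(v,\{j\text{-heavy nodes}\}\big)\Big\},\qquad W(v)=\sum_{j=1}^Kw_j(v).$$

Call $v$ *low* if $W(v)<\beta K/2$.

**Lemma 10.** *If $v,v'$ are low and $\operatorname{dist}_H(v,v')\le K^2+1$, then their images in $F$ are at distance less than $3K$. In particular, $\|\pi(v)-\pi(v')\|\le3\omega$.*

*Proof.* Take a shortest walk from $v$ to $v'$. In its image tree, let $P$ be the path between the images of $v$ and $v'$. Suppose that $P$ has at least $3K$ edges. By (T4), its edges number $K+1,\dots,2K$ have more than $\beta K$ colors. Fewer than $\beta K$ indices $j$ satisfy $w_j(v)=1$ or $w_j(v')=1$. So one of these edges, say $e$, has a color $j$ with $w_j(v)<1$ and $w_j(v')<1$.

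Extend the walk at each end by at most $K-1$ steps to a $j$-heavy node. The new walk has at most $K^2+2K-1\le g$ steps, so its image is a tree containing $P$. The extensions are too short to cross $e$. Thus $e$ separates the images of the new ends, contradicting Lemma 9. The bound on the positions follows from (T3). □

#### 3.4.3 Slowly varying potentials

**Lemma 11.** *There is a map $\psi:V(H)\to[1,K^2]^K$ with $\|\psi(v)-\pi(v)\|\le3\omega$ for all $v$, and*

$$\sum_{vv'\in E(H)}u_{vv'}\|\psi(v)-\psi(v')\|\le\frac{106\,\omega}{\beta K}\,u(H).$$

*Proof.* We define a map on the low nodes and a map on the $j$-light nodes for each $j$, and then combine them.

*Low nodes.* For a low node $v$ and $0\le t\le K^2+1$, let $S(v,t)\subseteq V(F)$ be the set of images of the low nodes within distance $t$ of $v$ in $H$. By Lemma 10, we have $1\le|S(v,t)|\le4^{3K}$, and all positions in $S(v,t)$ are within $3\omega$ of $\pi(v)$. Let $\mu(v,t)$ be the mean of $\pi$ over $S(v,t)$, and put

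$$\psi_0(v)=\frac1{K^2}\sum_{t=1}^{K^2}\mu(v,t).$$

Then $\|\psi_0(v)-\pi(v)\|\le3\omega$.

Let $v,v'$ be adjacent low nodes. Both $S(v,t)$ and $S(v',t)$ contain $S(v,t-1)$ and are contained in $S(v,t+1)$. The uniform distributions on them therefore have total variation distance at most

$$1-\frac{|S(v,t-1)|}{|S(v,t+1)|}\le\ln\frac{|S(v,t+1)|}{|S(v,t-1)|}.$$

The positions in $S(v,t+1)$ have diameter at most $6\omega$. Summing over $t$ and telescoping gives

$$\|\psi_0(v)-\psi_0(v')\|\le\frac{6\omega}{K^2}\cdot2\ln4^{3K}\le\frac{50\,\omega}{K}. \tag{7}$$

*Light nodes.* Fix $j\in[K]$. For $\sigma\in\Sigma^{J_j}$, let $U_\sigma$ be the set of sites that contain a $j$-light node $(y,\alpha)$ with $\alpha|_{J_j}=\sigma$. Good sites have types that are not overloaded, so $U_\sigma$ is thin by the definition of the lists.

Weight each edge of $Y[U_\sigma]$ by the total capacity of the edges of $H$ over it whose two ends are $j$-light with block value $\sigma$. Over all $\sigma$, these weights sum to at most $u(H)$. Apply Lemma 7 to each $U_\sigma$, and set $\psi_j(y,\alpha)=\psi_{U_\sigma}(y)$ with $\sigma=\alpha|_{J_j}$. Then $\|\psi_j(v)-\pi(v)\|\le\omega$.

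Call an edge of $H$ *$j$-cut* if its ends are $j$-light and have different values of $\psi_j$. These values differ by at most $2\omega+1\le3\omega$. An edge whose color is not $j$ has the same $j$-th block at both ends. Hence the $j$-cut edges have total capacity at most $3u(H)/K$ plus the capacity of the edges of color $j$. If $k(e)$ is the number of indices $j$ for which $e$ is $j$-cut, it follows that

$$\sum_{e\in E(H)}u_ek(e)\le4u(H). \tag{8}$$

*Combination.* Put $w_0(v)=\max\{0,\beta K/2-W(v)\}$ and

$$\lambda_j(v)=\frac{w_j(v)}{\sum_{i=0}^Kw_i(v)},\qquad \psi(v)=\sum_{j=0}^K\lambda_j(v)\psi_j(v).$$

The weight $\lambda_j(v)$ is positive only where $\psi_j(v)$ is defined. So $\psi(v)$ lies in $[1,K^2]^K$ and is within $3\omega$ of $\pi(v)$.

The denominator is at least $\beta K/2$, so $\lambda_j\le2/(\beta K)$ for $j\ge1$. Along an edge $e=vv'$, each $w_j$ with $j\ge1$ changes by at most $1/K$, and $w_0$ changes by at most 1. Consequently,

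$$\sum_{j=0}^K|\lambda_j(v)-\lambda_j(v')|\le\frac{2\cdot2}{\beta K/2}=\frac8{\beta K}.$$

Let $\bar\lambda_j=\min\{\lambda_j(v),\lambda_j(v')\}$. Omitting terms with coefficient zero, we have

$$\begin{aligned}\psi(v)-\psi(v')={}&\sum_j\bar\lambda_j\big(\psi_j(v)-\psi_j(v')\big)+\sum_j(\lambda_j(v)-\bar\lambda_j)\big(\psi_j(v)-\pi(v)\big)\\&-\sum_j(\lambda_j(v')-\bar\lambda_j)\big(\psi_j(v')-\pi(v)\big).\end{aligned}$$

Each vector in the last two sums has norm at most $3\omega+1\le4\omega$. Together with (7), this gives

$$\|\psi(v)-\psi(v')\|\le\frac{50\,\omega}K+\frac{6\,\omega}{\beta K}\,k(e)+\frac{32\,\omega}{\beta K}.$$

Multiply by $u_e$, sum over the edges, and use (8). □

#### 3.4.4 The lower bound

**Lemma 12.** *If the formula is unsatisfiable and (P1), (P2) hold, then $\mathrm{OPT}\ge\beta\sqrt K\,r\nu/(214C)$.*

*Proof.* A solution of cost greater than $Kr\nu$ satisfies the bound, so let $u$ be as in Section 3.4.2. For any $\phi:V\to\mathbb R^K$, multiply (2) by $\phi_q(v)/K$, sum over $v$ and $q$, and apply (3). We obtain

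$$\frac1K\sum_{v\in V}\langle b_v,\phi(v)\rangle\le\sum_{vv'\in E}u_{vv'}\|\phi(v)-\phi(v')\|. \tag{9}$$

Extend the map of Lemma 11 by $\psi(v)=\pi(v)$ for all $v\notin V(H)$, including the terminals. For a node $v$ at site $y$, define

$$\phi(v)=\eta(y)\psi(v),\qquad\eta(y)=\min\big\{1,\ K^{-3}\operatorname{dist}_Y(y,\{\text{bad sites}\})\big\}.$$

*The right side of (9).* Recall that $\|\psi(v)\|\le K^2$, and note that $\eta$ changes by at most $K^{-3}$ along an edge of $Y$. There are three kinds of edges with positive capacity.

- On an edge $vv'$ of $H$, the difference of $\phi$ has norm at most $\|\psi(v)-\psi(v')\|+1/K$.
- Any other inner edge has an end at a bad site, where $\eta=0$. The norm is then at most $1/K$.
- An edge at a terminal has cost $K$, and its ends have the same site. The norm is at most $3\omega$, which is $3\omega/K$ times the cost.

By Lemma 11, the right side is at most

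$$\frac{107\,\omega}{\beta K}\,c(u)=\frac{107\,C}{\beta\sqrt K}\,c(u).$$

*The left side of (9).* If $\eta$ were identically 1, then by (5) and (T1) the left side would equal

$$\frac rK\sum_{yy'\in E(Y)}\big\langle\pi(y)-\pi(y'),\pi(y)-\pi(y')\big\rangle=r|E(Y)|\ge r\nu.$$

By Lemma 8, at most $2\zeta\nu\cdot4^{K^3}=\nu/(8K^2)$ sites have $\eta<1$. Each has at most four terminals, and the factor $\eta$ changes the contribution of a terminal by at most $rK^2$. The left side is therefore at least $r\nu/2$. Comparing the two sides proves the lemma. □

### 3.5 Proof of the main results

*Proof of Theorem 1.* The two assertions follow from Lemmas 5, 6 and 12, with $\varepsilon=\beta/(1300C)$.

For the size, $\log|X|$, $\log|\Sigma|$ and $\log D$ are $O((K^3+\log r)\log N)$. Also $p=O(K^4)$, $|J|=O(K^9)$ and $g=2K^2$. Hence $\log M$, $\log|Z|$ and $\log|\Sigma^J|$ are all $O(K^{10}(K^3+\log r)\log N)$. The construction takes expected time polynomial in its size and in the times of Section 3.1. □

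*Proof of Corollary 2.* Build the instance of Theorem 1 and reject if it is infeasible. Otherwise run the approximation algorithm, and accept if it returns a feasible solution of cost less than $\varepsilon\sqrt K\cdot6r\nu$. If its ratio is below $\varepsilon\sqrt K$, a satisfiable formula is accepted with probability at least $2/3$. An unsatisfiable formula is accepted with probability at most $1/10$. Stopping after a large constant multiple of the expected running time preserves a constant gap.

For fixed $K$ and $r$ this takes polynomial time, which proves part 1. For part 2, take $K=\lceil\log_2N\rceil^3$. The time is then quasi-polynomial, and $\log n=O(K^{40/3})$. Hence $(\log n)^{1/27}=O(K^{40/81})$, which is below $\varepsilon\sqrt K$ for large $N$. □

## 4 Approximation Algorithm

The following result shows that the exponent $1/2$ in Corollary 2 cannot be increased, unless NP ⊆ BPP. It holds for arbitrary nonnegative costs and integer balances.

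**Theorem 13.** *For feasible RND instances with $K\ge2$ scenarios, a randomized polynomial-time algorithm finds a solution of expected cost $O(\sqrt{K\log K})\cdot\mathrm{OPT}$.*

*Proof.* After adding zero scenarios, assume that $K$ is a power of two. Let $(h_{iq})$ be a $K\times K$ Hadamard matrix. Put $\tilde b^i=\frac1K\sum_qh_{iq}b^q$, so that $b^q=\sum_ih_{iq}\tilde b^i$. Let $x^i$ be a minimum-cost uncapacitated fractional flow with balances $\tilde b^i$.

If $(u^*,f)$ is optimal, then $\frac1K\sum_qh_{iq}f^q$ has balances $\tilde b^i$. By Cauchy–Schwarz and orthogonality,

$$\sum_i\Big|\frac1K\sum_qh_{iq}f^q_e\Big|\le\Big(\sum_q(f^q_e)^2\Big)^{1/2}\le\sqrt K\,u^*_e.$$

Hence $\sum_i\sum_ec_e|x^i_e|\le\sqrt K\,\mathrm{OPT}$.

Call $S\subseteq V$ unbalanced if $\sum_{v\in S}b^q_v\ne0$ for some $q$. The indicator of this property is a proper function in the sense of Goemans and Williamson [11]. Their algorithm finds a forest $T$ that crosses every unbalanced cut and costs at most twice as much as any edge set that does so. Thus $c(T)\le2\,\mathrm{OPT}$. No component of $T$ is unbalanced, so there is a flow $t^i$ on $T$ with balances $\tilde b^i$.

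The pair $(x^i,-t^i)$ is a circulation in the multigraph consisting of $G$ and separate copies of the edges of $T$. By flow integrality, we can round it at random to an integral circulation $(\hat x^i,-\hat t^i)$, where each entry goes to its floor or ceiling and keeps its expectation. Do this independently for each $i$. Then $\hat x^i+t^i-\hat t^i$ has balances $\tilde b^i$. Therefore every scenario can be routed within the integer capacities

$$u_e=\sum_i|\hat x^i_e|+\Big\lceil\max_q\Big|\sum_ih_{iq}(t^i_e-\hat t^i_e)\Big|\Big\rceil,$$

where the second term is zero outside $T$.

We have $\mathbb E|\hat x^i_e|=|x^i_e|$. The variables $t^i_e-\hat t^i_e$, $i\in[K]$, are independent, have mean zero and lie in $[-1,1]$. By Hoeffding's inequality, the second term has expectation $O(\sqrt{K\log K})$. The bound follows. □

## 5 Conclusions and Future Research

Unless NP ⊆ BPP, the best polynomial-time ratio for RND with a large fixed number $K$ of scenarios lies between $\Omega(\sqrt K)$ and $O(\sqrt{K\log K})$. The lower bound already holds for unit costs and balances in $\{-r,0,r\}$, for every fixed $r$.

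Several questions remain. Our constant $\varepsilon$ is small, so the result says nothing about instances with only a few scenarios. We have not optimized the exponent $1/27$. Finally, an explicit construction of a cover $Y$ satisfying (P1) and (P2) would give the bound for fixed $K$ under the assumption P ≠ NP.

## Appendix

### Proof of Lemma 4

Let $B_0$ be a 4-regular graph with girth greater than $g$ and $2^{O(g)}$ nodes. Such a graph can be constructed in time $2^{O(g)}$ [19].

*A cover with displacements.* A *state* at a node of $B_0$ assigns a vector in $\{\pm1\}^K$ to each of its four edges, such that the four vectors sum to zero. Each node has $6^K$ states.

Consider an edge $e=xx'$ and a vector $f\in\{\pm1\}^K$. Exactly $3^K$ states at $x$ assign $f$ to $e$, and exactly $3^K$ states at $x'$ assign $-f$ to $e$. Match these two sets uniformly at random. Each matched pair is an edge with *displacement* $f$ from the state at $x$ to the state at $x'$, and $-f$ in the other direction. Also give $e$ a uniformly random color in $[K]$. All choices are independent. The states and matchings form a cover $B$ of $B_0$, in which the four displacements leaving each node sum to zero.

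*Displacements along paths.* Fix a path in $B_0$ with $k\le K$ edges and a state at its first node. Let $f_1,\dots,f_k$ be the displacements along the resulting path in $B$.

Given the past, the state reached after step $i$ is uniform among those that assign $-f_i$ to the edge just used. So, independently in each coordinate, $f_{i+1}$ agrees with $f_i$ with probability $2/3$. Write $f_{i+1}=f_i/3+\xi_{i+1}$. The entries of the vectors $\xi_i$, revealed one at a time, are martingale differences bounded by $4/3$. Moreover,

$$\sum_{i=1}^kf_i=\ell_1f_1+\sum_{i=2}^k\ell_i\xi_i,\qquad \ell_i=\sum_{t=0}^{k-i}3^{-t}\le\frac32.$$

For $\sigma\in\{\pm1\}^K$, the quantity $\langle\sigma,\sum_{i\ge2}\ell_i\xi_i\rangle$ is a sum of at most $K^2$ martingale differences bounded by 2. By Azuma's inequality, it exceeds $AK^{3/2}$ with probability at most $\exp(-A^2K/8)$, for any $A>0$. A union bound over $\sigma$ gives

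$$\Pr\Big[\Big\|\sum_{i=1}^kf_i\Big\|>\Big(A+\frac32\Big)\sqrt K\Big]\le2^K\exp(-A^2K/8).$$

Put $C=A+3/2$. Call a path of $B_0$ with $K$ edges and a specified first node *defective* if it has at most $\beta K$ colors, or if some prefix and some initial state give a total displacement of norm greater than $C\sqrt K$. A given path is defective with probability at most

$$(2\beta)^K+K\,12^K\exp(-A^2K/8).$$

This is at most $100^{-K}$ for a small absolute constant $\beta$ and a large absolute constant $A$.

The event depends only on the choices made on the $K$ edges of the path. The path shares an edge with at most $2K^23^{K-1}\le24^K$ others, and $\mathrm e\cdot100^{-K}(24^K+1)\le1$. By the constructive local lemma [20], choices with no defective path can be found in expected time $2^{O(K^2)}$. Every shorter path of $B_0$ is a prefix of a path with $K$ edges, so the displacement bound holds for all paths with at most $K$ edges.

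*The template.* Let $V(F)=V(B)\times[K^2]^K$, and let $\pi$ be the second component. For an edge of $B$ from $x$ to $x'$ with displacement $f$, join $(x,m)$ to $(x',m+f)$ whenever both positions lie in $[K^2]^K$. Colors are inherited from $B_0$.

The graph $F$ has $2^{O(K^2)}$ nodes and is a subgraph of a cover of $B_0$. So it has maximum degree at most 4 and girth greater than $g$, and its paths with at most $K$ edges lie over paths of $B_0$. Property (T1) holds by definition. Properties (T3) and (T4) hold because no path is defective.

For (T2), recall that the four displacements at $x$ sum to zero. At a node $a=(x,m)$, the sum in (T2) therefore equals the sum of the $4-\deg a$ displacements that lead out of the box $[K^2]^K$. A fixed displacement leads out of the box from at most a $K/K^2=1/K$ fraction of the positions. Hence $\sum_a(4-\deg a)\le4|V(F)|/K$. □
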